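\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\RW}{\overline{RW}_2}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\one}{\mathbf 1}

\title{A Relaxed Wasserstein Distance for Radial Mixtures with Arbitrary Generators and Its Sharp Comparison with $W_2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Wang and Zhang compared identifiable mixtures of radially contoured distributions by transporting their components. Their distance vanishes only for equal mixtures, but it need not be small for mixtures that are close in the Wasserstein distance $W_2$. We minimize their formula over all decompositions of the two mixtures. In dimension $d\ge2$, this gives a geodesic distance $\RW$ on all finite radial mixtures with finite second moment, where every component may have its own generator. Our main result is that two such mixtures with at most $K$ components each satisfy
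\[
W_2\le \RW\le W_2+C(K,d)\,V^{1-\frac1{2K-1}}\,W_2^{\frac1{2K-1}},
\]
where $V^2$ is the sum of their variances. Nothing further is assumed about the generators, the weights or the centers. The exponent cannot be improved, even for Gaussian components of known variance.
\end{abstract}

\section{Introduction}

Optimal transport (OT) measures the difference between two probability distributions by the least cost of moving one onto the other \cite{Villani}. On large data sets this cost is expensive to compute. A common remedy is to fit a mixture model to each data set and to transport a few components in place of many points.

For Gaussian mixtures, this idea was developed in \cite{CGT,DD}. It was extended to other dictionaries of components in \cite{BBN,DEN} and to more general costs in \cite{LZ}. In these works, identifiability of the dictionary ensures that the resulting distance depends only on the two distributions. Chen, Wang and Zhang \cite{CWZ} considered radial mixture models (RMMs). Each of their mixtures is built from one identifiable radial generator, and different mixtures may use different generators. Their main theorem \cite[Theorem 3.3]{CWZ} states that the componentwise transport cost $RW_2$ is a distance. For single elliptical laws with different generators, a transport metric with the same topology as $W_2$ was recently given in \cite{BMR}.

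The metric property says that $RW_2$ and $W_2$ vanish together. In applications one needs a quantitative form of this statement, since two good fits of the same data should be close to each other. The upper bounds in \cite{DD,CWZ} do not provide it. They contain an additive term of the size of the components, which does not decrease with $W_2$. In fact, no quantitative form holds for $RW_2$ once generators vary, and its value can even depend on how a distribution is written as a mixture (Section~\ref{sec:ex1}).

Quantitative results are available in statistics, where they are called inverse bounds \cite{Nguyen}. For $K$ components from a known, smooth and strongly identifiable one-parameter family, the optimal H\"older exponent is $1/(2K-1)$ \cite{HK}. The same exponent governs Gaussian location mixtures \cite{WY,DWYZ}, and sharp bounds for Gaussian mixtures with unknown covariances are given in \cite{NLRH}. All these results concern a prescribed finite-dimensional family of components. We know of no comparison with $W_2$ that is uniform over all radial generators.

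This paper proves such a comparison, with the optimal exponent. Let $\RW$ be the minimum of $RW_2$ over all decompositions. For $d\ge2$, we show that $\RW$ is a geodesic distance on all finite radial mixtures, and that barycenters exist in this class. The main result is Theorem~\ref{thm:main}. For mixtures with $K_0$ and $K_1$ components, it gives
\[
W_2\le\RW\le W_2+C(n,d)\,V^{1-1/n}\,W_2^{1/n},\qquad n=K_0+K_1-1,
\]
where $V^2$ is the sum of the two variances. The components may be singular or heavy-tailed, the weights may be arbitrarily small, and the centers may be arbitrarily close. Thus an arbitrary generator for each component leads to the same exponent as one known Gaussian generator.

Section~\ref{sec:review} collects the facts that we use. Section~\ref{sec:space} defines $\RW$, describes its geodesics and barycenters, and derives the main theorem from a proposition on spherical means. Section~\ref{sec:means} proves that proposition and contains the main new argument. Section~\ref{sec:examples} gives examples, including the one that shows sharpness, and Section~\ref{sec:end} lists some open questions.

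\section{Review of related results}\label{sec:review}

\subsection{Wasserstein distance and barycenter}\label{sec:W}

We write $\mathcal P_2(E)$ for the probability measures with finite second moment on a closed subset $E$ of a Euclidean space, and $\Pi(\mu_0,\mu_1)$ for the set of couplings. Then
\[
W_2(\mu_0,\mu_1)^2=\min_{\gamma\in\Pi(\mu_0,\mu_1)}\int|x-y|^2\dd\gamma(x,y)
\]
defines a complete metric. If $(X_0,X_1)$ is an optimal coupling, the laws of $(1-t)X_0+tX_1$ form a constant speed geodesic \cite{Villani}. For weights $t_j\ge0$ with sum one, the functional $\mu\mapsto\sum_jt_jW_2(\mu_j,\mu)^2$ on the whole Euclidean space has a minimizer that is the law of $\sum_jt_jX_j$, for a suitable coupling of variables $X_j\sim\mu_j$ \cite{AC}.

Let $\Var(\mu)$ be the trace of the covariance matrix of $\mu$, and let $\|D^2f\|$ be the supremum of the operator norm of the Hessian of $f$. The following comparison between $W_2$ and the second-order Zolotarev distance is known; see \cite{BB} for sharp statements. We include a short proof.

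\begin{lemma}\label{lem:Z}
Let $\mu_0,\mu_1\in\mathcal P_2(\R^N)$.
\begin{enumerate}
\item[(i)] $\frac14W_2(\mu_0,\mu_1)^2\le\sup\{\int\Phi\dd(\mu_0-\mu_1):\Phi\in C^\infty,\ \|D^2\Phi\|\le1\}$.
\item[(ii)] If both measures have mean zero and $f\in C^2$ has bounded Hessian, then
\[
\int f\dd(\mu_0-\mu_1)\le\|D^2f\|\,\big(\Var(\mu_0)+\Var(\mu_1)\big)^{1/2}\,W_2(\mu_0,\mu_1).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) An optimal plan $\gamma$ is concentrated on the subdifferential of a proper lower semicontinuous convex function $\varphi$. The proximal map $P=(\mathrm{Id}+\partial\varphi)^{-1}$ is a gradient, $2P-\mathrm{Id}$ is $1$-Lipschitz, and $P(x+y)=x$ for $\gamma$-almost every $(x,y)$. Choose $\Phi$ with $\nabla\Phi(c)=P(2c)-c$. This gradient is $1$-Lipschitz and equals $(x-y)/2$ at $(x+y)/2$. Hence $\Phi(x)-\Phi(y)\ge\frac12|x-y|^2-\frac14|x-y|^2$. Integrate against $\gamma$, and approximate $\Phi$ uniformly by convolution with even mollifiers.

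(ii) After subtracting a linear function we have $\nabla f(0)=0$. Then $|f(x)-f(y)|\le\frac12\|D^2f\|(|x|+|y|)|x-y|$, and the Cauchy--Schwarz inequality gives the claim.
\end{proof}

\subsection{Results for radially contoured distributions}

From now on $d\ge2$, and $\Omega$ is uniformly distributed on the unit sphere of $\R^d$. For $m\in\R^d$ and $\kappa\in\mathcal P_2([0,\infty))$, let $R_d(m,\kappa)$ be the law of $m+r\Omega$, where $r\sim\kappa$ is independent of $\Omega$. We call $m$ the center and $\kappa$ the radial law. A density proportional to $\rho(|x-m|/c)$, with generator $\rho$, corresponds to $\dd\kappa(r)\propto r^{d-1}\rho(r/c)\dd r$. We also allow singular $\kappa$. It is known \cite{CRT,CZ} that
\begin{equation}\label{eq:radial}
W_2\big(R_d(m_0,\kappa_0),R_d(m_1,\kappa_1)\big)^2=|m_0-m_1|^2+W_2(\kappa_0,\kappa_1)^2.
\end{equation}
Indeed, once the means are removed, a common direction $\Omega$ gives one inequality and the $1$-Lipschitz map $x\mapsto|x|$ gives the other.

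\subsection{Relaxed Wasserstein distance for RMMs}

Given decompositions $\mu_j=\sum_k\pi_j^k\nu_j^k$, $j=0,1$, into radially contoured components, \cite{CWZ} sets
\begin{equation}\label{eq:RW}
RW_2^2=\min_{w\in\Pi(\pi_0,\pi_1)}\sum_{k,l}w_{kl}\,W_2(\nu_0^k,\nu_1^l)^2.
\end{equation}
There, the components of $\mu_j$ share one generator $\rho_j$, whose finite mixtures are assumed to be identifiable. With $S_j^2=\sum_k\pi_j^k\Var(\nu_j^k)$, the comparison in \cite[Proposition 3.5]{CWZ} reads
\begin{equation}\label{eq:old}
W_2\le RW_2\le W_2+\sqrt2\,(S_0+S_1).
\end{equation}
We regard \eqref{eq:RW} as a function of the two decompositions, and we use it for arbitrary radial components.

\section{The space of all radial mixtures equipped with $\RW$}\label{sec:space}

\subsection{The definition of $\RW$}

\begin{definition}
Let $\mathcal R_{d,K}$ be the set of measures that have a decomposition
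\[
\mu=\sum_{k=1}^K\pi^kR_d(m^k,\kappa^k),\qquad \pi^k\ge0,\quad\sum_k\pi^k=1,
\]
and let $\mathcal R_d=\bigcup_K\mathcal R_{d,K}$. The \emph{lift} of this decomposition is
\[
\Lambda=\sum_{k=1}^K\pi^k\,\delta_{m^k}\otimes\kappa^k\in\mathcal P_2(\R^d\times[0,\infty)).
\]
For $\mu_0,\mu_1\in\mathcal R_d$, let $\RW(\mu_0,\mu_1)$ be the infimum of $RW_2$ over all finite decompositions of $\mu_0$ and $\mu_1$.
\end{definition}

The lift describes $\mu$ as a mixture of uniform measures on spheres, indexed by center and radius. The next lemma rests on the linear independence of exponentials on a sphere, a classical fact from the theory of radial basis functions (see, e.g., \cite{Sun}). We claim no novelty for it.

\begin{lemma}\label{lem:lift}
All decompositions of a measure $\mu\in\mathcal R_d$ have the same lift.
\end{lemma}

\begin{proof}
Subtract two decompositions and collect the terms with equal centers. The Fourier transform gives $\sum_ke^{im^k\cdot\xi}\phi_k(|\xi|)=0$, with distinct $m^k$. Choose orthonormal vectors $e,e'$ such that the numbers $m^k\cdot e'$ are distinct. Fix $\lambda>0$ and put $\xi=\lambda(e\cos t+e'\sin t)$. The resulting identity extends analytically to $t=-i\tau$, where the $k$th term has modulus $|\phi_k(\lambda)|\exp(\lambda\,m^k\cdot e'\sinh\tau)$. Letting $\tau\to\infty$ shows that every $\phi_k(\lambda)$ vanishes. Thus the two decompositions place the same radial measure at each center.
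\end{proof}

We write $\Lambda_j$ for the lift of $\mu_j$.

\begin{theorem}\label{thm:metric}
For $\mu_0,\mu_1\in\mathcal R_d$, the infimum defining $\RW$ is attained, and
\begin{equation}\label{eq:iso}
\RW(\mu_0,\mu_1)=W_2(\Lambda_0,\Lambda_1)\ge W_2(\mu_0,\mu_1).
\end{equation}
In particular, $\RW$ is a distance on $\mathcal R_d$. If all components of $\mu_0$ have one radial law and all components of $\mu_1$ have one radial law, then $\RW=RW_2$.
\end{theorem}

\begin{proof}
Take any two decompositions and a plan $w$. Couple $\delta_{m_0^k}\otimes\kappa_0^k$ optimally with $\delta_{m_1^l}\otimes\kappa_1^l$, and mix these couplings with weights $w_{kl}$. By Lemma~\ref{lem:lift}, the result belongs to $\Pi(\Lambda_0,\Lambda_1)$. By \eqref{eq:radial}, its cost is the sum in \eqref{eq:RW}. Hence $W_2(\Lambda_0,\Lambda_1)\le\RW$.

Conversely, list the distinct centers $m_0^k$ and $m_1^l$, and take an optimal plan between the lifts. Let $w_{kl}$ be the mass that it sends from the half-line over $m_0^k$ to the half-line over $m_1^l$. When $w_{kl}>0$, let $\kappa_0^{kl}$ and $\kappa_1^{kl}$ be the normalized radial marginals of this part of the plan. Then
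\[
\mu_0=\sum_{k,l}w_{kl}R_d(m_0^k,\kappa_0^{kl}),\qquad \mu_1=\sum_{k,l}w_{kl}R_d(m_1^l,\kappa_1^{kl}).
\]
By \eqref{eq:radial}, matching the terms with equal indices costs at most $W_2(\Lambda_0,\Lambda_1)^2$. This proves the equality in \eqref{eq:iso} and the attainment.

If $(m_j,r_j)\sim\Lambda_j$ are coupled and $\Omega$ is independent of them, then $m_j+r_j\Omega\sim\mu_j$, and the two couplings have the same cost. This gives the inequality. A measure and its lift determine each other, so $\RW$ is a distance. Finally, if $\Lambda_j=p_j\otimes\kappa_j$ as in the last assertion, both $\RW^2$ and $RW_2^2$ equal $W_2(p_0,p_1)^2+W_2(\kappa_0,\kappa_1)^2$.
\end{proof}

\subsection{Geodesics and barycenters in $(\mathcal R_d,\RW)$}

\begin{theorem}
Let $\mu_j\in\mathcal R_{d,K_j}$. Then $\mu_0$ and $\mu_1$ are joined by a constant speed $\RW$ geodesic contained in $\mathcal R_{d,K_0K_1}$. For weights $t_1,\dots,t_N$, the functional $\sum_{j=1}^Nt_j\RW(\mu_j,\mu)^2$ has a minimizer over $\mathcal R_d$ that belongs to $\mathcal R_{d,K_1\cdots K_N}$.
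\end{theorem}

\begin{proof}
For any coupling of variables $X_j\sim\Lambda_j$, a convex combination of the $X_j$ takes values in at most $\prod_jK_j$ half-lines $\{m\}\times[0,\infty)$. Its law is therefore the lift of a mixture with at most that many components. Apply the facts in Section~\ref{sec:W} in $\R^{d+1}$, and use \eqref{eq:iso}.
\end{proof}

\subsection{The sharp comparison between $\RW$ and $W_2$}

Define the spherical means of a function $f$ on $\R^d$ by
\[
Mf(m,r)=\mathbb Ef(m+r\Omega),\qquad (m,r)\in\R^d\times\R.
\]
They are even in $r$ and satisfy $\|D^2Mf\|\le\|D^2f\|$. Moreover, $\int f\dd\mu_j=\int Mf\dd\Lambda_j$. To compare the lifts, we therefore want to write a given test function as $Mf$ over the centers. The following proposition does this approximately. It is proved in Section~\ref{sec:means}.

\begin{proposition}\label{prop:means}
Let $n\ge3$, and let $Z\subset\R^d$ have at most $n+1$ points. Let $\Phi\in C^\infty(\R^d\times\R)$ be even in $r$, with $\|D^2\Phi\|\le1$. For every $\theta\in(0,1]$ there is $f\in C^\infty(\R^d)$ such that
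\[
\|D^2f\|\le C\theta^{2-n},\qquad |Mf(m,r)-\Phi(m,r)|\le C\theta^2r^2\quad(m\in Z,\ r\in\R).
\]
The constant $C$ depends only on $n$ and $d$.
\end{proposition}

The essential point is that $C$ does not depend on the position of the points of $Z$. We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Let $d\ge2$, $\mu_0\in\mathcal R_{d,K_0}$, $\mu_1\in\mathcal R_{d,K_1}$ and $n=K_0+K_1-1$. Put
\[
W=W_2(\mu_0,\mu_1),\qquad V^2=\Var(\mu_0)+\Var(\mu_1),\qquad S^2=\int r^2\dd(\Lambda_0+\Lambda_1).
\]
If $n=1$, then $\RW(\mu_0,\mu_1)=W$. If $n\ge2$, then
\begin{equation}\label{eq:main}
W\le\RW(\mu_0,\mu_1)\le W+C\,S^{1-2/n}(VW)^{1/n}\le W+C\,V^{1-1/n}\,W^{1/n},
\end{equation}
where $C$ depends only on $n$ and $d$.
\end{theorem}

\begin{proof}
The case $n=1$ follows from \eqref{eq:radial}. The first inequality is \eqref{eq:iso}, and the last one follows from $S\le V$. For the middle one, translate both measures to mean zero. This leaves $S$ and $V$ unchanged, and subtracts the same number $t^2$ from $W^2$ and $\RW^2$. Since $\sqrt{t^2+(a+b)^2}\le\sqrt{t^2+a^2}+b$ for $a,b\ge0$, it suffices to treat centered measures. We may also assume $W>0$.

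Suppose first that $n=2$, say $K_0=1$ and $K_1=2$. Then $\Lambda_0=\delta_0\otimes\kappa_0$, and the centers of $\mu_1$ lie on a line $\R e$ with $|e|=1$. Let $s^2=\int|m|^2\dd\Lambda_1$, and let $\kappa_1$ be the $r$-marginal of $\Lambda_1$. For a unit vector $e'\perp e$, the function $f(x)=\frac12((e\cdot x)^2-(e'\cdot x)^2)$ is harmonic, so $Mf(m,r)=f(m)$. Lemma~\ref{lem:Z}(ii) gives $s^2\le2VW$. The map $x\mapsto|x|$ is $1$-Lipschitz, and $\big||m+r\Omega|-r\big|\le|m|$ for $r\ge0$. Hence $W_2(\kappa_0,\kappa_1)\le W+s$, and
\[
\RW=\big(s^2+W_2(\kappa_0,\kappa_1)^2\big)^{1/2}\le W+2s\le W+3(VW)^{1/2}.
\]

Now let $n\ge3$. Let $p_j$ be the $m$-marginal of $\Lambda_j$. Both $W_2(\Lambda_j,p_j\otimes\delta_0)$ and $W_2(\mu_j,p_j)$ are at most $(\int r^2\dd\Lambda_j)^{1/2}$. The triangle inequality gives $\RW\le W+3S$, which proves \eqref{eq:main} when $S^2\le VW$.

Assume that $S^2>VW$. Symmetrize the two lifts under $r\mapsto-r$. This does not decrease their $W_2$ distance, because $(m,r)\mapsto(m,|r|)$ is $1$-Lipschitz. Applying Lemma~\ref{lem:Z}(i) and taking even parts, we get
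\[
\tfrac14\RW^2\le\sup_\Phi\int\Phi\dd(\Lambda_0-\Lambda_1),
\]
where $\Phi$ is smooth, even in $r$, and satisfies $\|D^2\Phi\|\le1$. For such $\Phi$, take $f$ from Proposition~\ref{prop:means}, with $Z$ the set of all centers. By Lemma~\ref{lem:Z}(ii),
\[
\int\Phi\dd(\Lambda_0-\Lambda_1)\le\int f\dd(\mu_0-\mu_1)+C\theta^2S^2\le C\theta^{2-n}VW+C\theta^2S^2.
\]
The choice $\theta=(VW/S^2)^{1/n}$ yields $\RW^2\le CS^{2-4/n}(VW)^{2/n}$.
\end{proof}

In contrast with \eqref{eq:old}, the error term in \eqref{eq:main} tends to zero with $W$. Section~\ref{sec:ex2} shows that its exponent is optimal for every $n$. When each mixture has a single radial law, the theorem applies to the original $RW_2$, by Theorem~\ref{thm:metric}.

\begin{corollary}
The set $\mathcal R_{d,K}$ is closed in $(\mathcal P_2(\R^d),W_2)$. It is complete for $\RW$, and the two distances induce the same topology on it.
\end{corollary}

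\begin{proof}
A $W_2$-Cauchy sequence in $\mathcal R_{d,K}$ has bounded variances. By Theorem~\ref{thm:main}, its lifts form a Cauchy sequence, with some limit $\Lambda$. The $m$-marginal of $\Lambda$ is a weak limit of measures with at most $K$ atoms, so it is supported on at most $K$ points. Thus $\Lambda$ is the lift of some $\mu\in\mathcal R_{d,K}$. The sequence converges to $\mu$ in $\RW$, and hence in $W_2$. All three assertions follow.
\end{proof}

\subsection{Some remarks on using $\RW$}

Suppose that a data distribution $\eta$ is fitted twice by mixtures with $K$ components, each time with $W_2$ error at most $\epsilon$. The two fits may use unrelated generators. By Theorem~\ref{thm:main}, their $\RW$ distance is at most
\[
2\epsilon+C(K,d)\big(\Var(\eta)^{1/2}+\epsilon\big)^{1-\frac1{2K-1}}\epsilon^{\frac1{2K-1}}.
\]
The same bound controls the effect of the choice of fit on the distance to any third mixture.

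The computation of $\RW$ needs no grid in $\R^d$. If every radial law is replaced by a law with $L$ atoms, with $W_2$ error at most $\epsilon$, then \eqref{eq:iso} becomes a linear program with $K_0K_1L^2$ variables. The distance changes by at most $2\epsilon$.

\section{Prescribing spherical means at finitely many centers}\label{sec:means}

To prove Proposition~\ref{prop:means}, we show how to keep the spherical means of a function on one cluster of centers while erasing them on the other centers. Spherical means commute with rigid motions, so we look for a superposition of rigid motions that has this effect. We construct it in the plane, one frequency at a time, and then pass to $\R^d$.

\subsection{Solutions of the Helmholtz equation with prescribed values}

Identify $\R^2$ with $\C$. We write $z\cdot w$ for the real inner product, $B_R$ for the open disc of radius $R$ about $0$, and $\omega(t)=e^{it}$. The Wirtinger derivatives satisfy $\Delta=4\partial\bar\partial$. Fix $n\ge1$ and $\varepsilon\in(0,1)$, and put $I=[\varepsilon/2,2]$.

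A \emph{wave} on an open set $O\subset\C$ is a function $u(\lambda,z)$ in $C^2(I;L^1_{\rm loc}(O))$ with $(\Delta+\lambda^2)u=0$. Let $X_R$ be the Banach space of waves on $B_R$ that belong to $C^2(I;L^1(B_R))$, with the norm of that space. By interior elliptic estimates, this norm controls every $z$-derivative of $u$, $\partial_\lambda u$ and $\partial_\lambda^2u$ on compact subsets of $B_R$.

The first lemma corrects a cut-off wave without changing its values on a finite set. Factoring out a holomorphic function is the idea of the similarity principle of Bers and Vekua \cite{Vekua}. Related polynomial weights appear in \cite{DF}, and the weighted Cauchy kernel below is of the type introduced in \cite{BA}.

\begin{lemma}\label{lem:ext}
Let $Z\subset\overline{B_R}$ have at most $n+1$ points, and put $h(z)=\prod_{a\in Z}(z-a)$. Let $\chi\in C_c^\infty(\C)$ be real, with $\nabla\chi=0$ near $Z$. There is a linear map $E_\chi$ from waves on a neighborhood of $\supp\chi$ to waves on $\C$ such that $E_\chi U=\chi U$ on $I\times Z$ and
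\begin{equation}\label{eq:ext}
\|E_\chi U\|_{X_{6R}}\le C(n,R)\max_{p\le2}\,\sup_{\lambda\in I}\int\Big(|\chi\,\partial_\lambda^pU|+\frac{|\nabla\chi|}{|h|}\big(|\partial_\lambda^pU|+|\bar\partial\partial_\lambda^pU|\big)\Big).
\end{equation}
\end{lemma}

\begin{proof}
With $\mathrm dw$ denoting area measure, set
\[
Tg(z)=\frac1\pi\int\frac{e^{8\pi\bar w(z-w)}}{z-w}\,g(w)\dd w,\qquad \overline Tg=\overline{T\bar g}.
\]
The numerator is holomorphic in $z$ and equals $1$ at $z=w$. Hence $\bar\partial Tg=g$ and $\partial\overline Tg=g$. We also have
\[
|e^{8\pi\bar w(z-w)}|=e^{4\pi(|z|^2-|w|^2-|z-w|^2)},\qquad\int\frac{e^{-4\pi|z|^2}}{\pi|z|}\dd z=\frac12.
\]
By Young's inequality, $T$ and $\overline T$ have norm at most $1/2$ for each of the norms $\|e^{-4\pi|z|^2}g\|_{L^1}$ and $\|e^{-4\pi|z|^2}g\|_{L^\infty}$. Since $\lambda^2/4\le1$ and $|\bar h/h|=1$, the system
\[
v_1=T\Big(\frac{\bar h}{h}\,v_2+\frac{U\,\bar\partial\chi}{h}\Big),\qquad
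v_2=\overline T\Big(-\frac{\lambda^2}{4}\frac{h}{\bar h}\,v_1+\frac{\bar\partial U\,\partial\chi}{\bar h}\Big)
\]
is solved by a Neumann series that converges in both norms. Put $u=E_\chi U=\chi U-hv_1$. In the sense of distributions,
\[
\bar\partial u=\chi\,\bar\partial U-\bar hv_2,\qquad
\partial\bar\partial u=-\frac{\lambda^2}4\chi U+\frac{\lambda^2}4hv_1=-\frac{\lambda^2}4u.
\]
Thus $u$ solves the Helmholtz equation and is smooth in $z$. As $v_1$ is locally bounded, $u=\chi U$ on $Z$.

The operator in the system is a polynomial in $\lambda$ and has norm at most $1/2$. We can therefore differentiate the system twice in $\lambda$. This bounds the weighted $L^1$ norms of $\partial_\lambda^pv_1$, $p\le2$, by the right-hand side of \eqref{eq:ext}. Since $|h|e^{4\pi|z|^2}\le C(n,R)$ on $B_{6R}$, the estimate follows.
\end{proof}

Next we realize the values by superpositions of plane waves with directions in a short arc. Let $\Theta\subset\R/2\pi\mathbb Z$ be a closed arc of length $\vartheta=2\pi/(3n(n+1))$. Let $Y$ be the Banach space of functions $b(\lambda,t)$ on $I\times\R/2\pi\mathbb Z$ that vanish for $t\notin\Theta$ and have continuous derivatives $\partial_\lambda^p\partial_t^qb$ for $p\le2$ and $q\le3$. Its norm is the largest supremum of these derivatives. For $b\in Y$, define the wave
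\[
\mathcal Hb(\lambda,z)=\int_0^{2\pi}b(\lambda,t)\,e^{i\lambda\omega(t)\cdot z}\dd t.
\]
By rotation invariance, the constants below do not depend on the position of $\Theta$.

\begin{lemma}\label{lem:herglotz}
Let $R\ge1$, and let $Z\subset\overline{B_R}$ have at most $n+1$ points. There is a linear map $Q:X_{2R}\to Y$ such that $\mathcal HQu=u$ on $I\times Z$ and $\|Q\|\le C_1(R)$. The constant $C_1(R)$ depends only on $n,\varepsilon,R$.
\end{lemma}

\begin{proof}
Choose $\chi$ equal to $1$ on $B_{4R/3}$ and supported in $B_{5R/3}$. Then $|h|\ge3^{-n-1}$ on $\supp\nabla\chi$. Lemma~\ref{lem:ext} gives a map $E:X_{2R}\to X_{6R}$ that preserves the values on $I\times Z$ and has norm at most $C_0=C_0(n,R)$.

We claim that there is a bounded linear map $\mathcal A:X_{6R}\to Y$, independent of $Z$, with
\begin{equation}\label{eq:runge}
\|u-\mathcal H\mathcal Au\|_{X_{2R}}\le\frac1{2C_0}\|u\|_{X_{6R}}.
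\end{equation}
Choose a smooth $\chi_1$ equal to $1$ on $B_{4R}$ and supported in $B_{5R}$, and put $g=(\Delta+\lambda^2)(\chi_1u)$. Then $g$ is supported in $4R\le|w|\le5R$, and $|\partial_\lambda^pg|\le C\|u\|_{X_{6R}}$ for $p\le2$. Let $\mathsf J_k$ be the Bessel functions and $\mathsf H_k$ the Hankel functions of the first kind. The fundamental solution gives
\[
u(\lambda,z)=-\frac i4\int\mathsf H_0(|\lambda z-\lambda w|)\,g(\lambda,w)\dd w,\qquad z\in B_{2R}.
\]
The pairs $(\lambda z,\lambda w)$ that occur here lie in a fixed compact subset $\mathcal K$ of $\{(z,w):|z|<|w|,\ |z|\le4R\}$. Graf's addition formula \cite[\S11.3]{Watson} states that
\[
\mathsf H_0(|z-w|)=\sum_{k\in\mathbb Z}\mathsf H_k(|w|)e^{-ik\arg w}\,\mathsf J_k(|z|)e^{ik\arg z},
\]
locally uniformly for $|z|<|w|$. Every term is annihilated by the elliptic operator $\Delta_z+\Delta_w+2$, so the series also converges with all derivatives.

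Each function $\mathsf J_k(|z|)e^{ik\arg z}=\frac{i^{-k}}{2\pi}\int_0^{2\pi}e^{ikt}e^{i\omega(t)\cdot z}\dd t$ is a uniform limit on $\overline{B_{5R}}$ of functions $\int\beta(t)e^{i\omega(t)\cdot z}\dd t$ with $\beta$ smooth and supported in $\Theta$. This follows from the Hahn--Banach theorem: if a measure on $\overline{B_{5R}}$ annihilates all these functions, its Fourier transform vanishes on an arc of the unit circle, and hence on the whole circle by analyticity. Interior estimates turn this into approximation in $C^2(\overline{B_{4R}})$.

Consequently, $-\frac i4\mathsf H_0(|z-w|)$ can be approximated on $\mathcal K$, with two derivatives and to any accuracy, by a finite sum $\sum_ka_k(w)\int\beta_k(t)e^{i\omega(t)\cdot z}\dd t$ in which the $a_k$ are smooth away from $0$. For a sufficiently accurate sum,
\[
\mathcal Au(\lambda,t)=\sum_k\beta_k(t)\int a_k(\lambda w)\,g(\lambda,w)\dd w
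\]
satisfies \eqref{eq:runge}.

The operator $N=E-\mathcal H\mathcal AE$ on $X_{2R}$ now has norm at most $1/2$. On $I\times Z$ we have $\mathcal H\mathcal AEv=Ev-Nv=v-Nv$. Hence $Q=\mathcal AE(\mathrm{Id}-N)^{-1}$ has the required properties.
\end{proof}

\subsection{Isolating a cluster by rigid motions}

Distant groups of points interact weakly through waves with directions in a suitable arc. This allows us to remove the bound on the diameter of $Z$. A related decoupling of well-separated sources underlies far field splitting \cite{GS}.

\begin{lemma}\label{lem:motions}
Let $Z\subset\C$ have at most $n+1$ points. Let $J\subset Z$ and $0<\ell\le1$ satisfy $\dist(J,Z\setminus J)\ge\ell$.
\begin{enumerate}
\item[(i)] There is a complex measure $\alpha$ on the rigid motions $\iota$ of the plane, of total variation at most $C(n,\varepsilon)\ell^{-n}$, such that
\[
\int e^{i\zeta\cdot\iota(z)}\dd\alpha(\iota)=\one_J(z)\,e^{i\zeta\cdot z}\qquad(z\in Z,\ \varepsilon\le|\zeta|\le1).
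\]
\item[(ii)] Suppose that $0\in J\subset\overline{B_{A\ell}}$ for some $A\ge1$. Then there is such a measure for the right-hand side $\one_J(z)\,i\sin(\zeta\cdot z)$, of total variation at most $C(n,\varepsilon,A)\ell^{1-n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
In case (i), put $A=1$.

\emph{Step 1: grouping the points.} The differences of distinct points of $Z$ have at most $n(n+1)$ directions, and this set of directions is symmetric. Some open arc of length $3\vartheta$ contains none of them. Let $\Theta$ be its middle third. For each such difference $c$, we have $|\omega'(t)\cdot c|\ge|c|\sin\vartheta$ on $\Theta$. If $|c|\ge1$, it follows that
\begin{equation}\label{eq:far}
\|\mathcal Hb(\cdot,\cdot+c)\|_{X_{2R}}\le C_2(R)\,|c|^{-1}\|b\|_Y,
\end{equation}
where $C_2(R)$ depends only on $n,\varepsilon,R$. Indeed, two derivatives in $\lambda$ cost a factor $|c|^2$, while three integrations by parts in $t$ against the phase $\lambda\omega(t)\cdot c$ gain a factor $|c|^{-3}$.

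Set $R_0=A$ and $R_{j+1}=\max\{2R_j,\,2nC_1(R_j)C_2(R_j)\}$. For some $j\le\binom{n+1}2$, no distance between points of $Z$ lies in $(R_j,R_{j+1}]$. Put $R=R_j$; it is bounded in terms of $n,\varepsilon,A$. The relation $|z-z'|\le R$ is then an equivalence relation on $Z$, and different classes are more than $R_{j+1}$ apart. Choose a point $c$ in each class and call the class $Z_c$. In case (ii), choose $0$ in its class, so that $J\subset Z_0$.

\emph{Step 2: interpolation on all classes.} Let $Q_c$ be the map of Lemma~\ref{lem:herglotz} for $Z_c-c$. Given data $u_c\in X_{2R}$, consider the system
\[
v_c+\sum_{c'\ne c}(\mathcal HQ_{c'}v_{c'})(\cdot,\cdot+c-c')=u_c.
\]
By \eqref{eq:far}, its off-diagonal part has norm at most $1/2$ for the norm $\max_c\|v_c\|_{X_{2R}}$. Solve the system and put $b_c=Q_cv_c$. The $b_c$ depend linearly on the data, $\max_c\|b_c\|_Y\le2C_1(R)\max_c\|u_c\|_{X_{2R}}$, and
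\begin{equation}\label{eq:interp}
\sum_{c'}\mathcal Hb_{c'}(\lambda,z-c')=u_c(\lambda,z-c)\qquad(z\in Z_c).
\end{equation}

\emph{Step 3: the data.} Fix a class $Z_{c_0}$ that meets $J$, and put $J_0=J\cap Z_{c_0}$. Choose a smooth $\chi$ with $0\le\chi\le1$ and $|\nabla\chi|\le C/\ell$ that equals $1$ within distance $\ell/3$ of $J_0-c_0$ and vanishes beyond distance $2\ell/3$. We apply Lemma~\ref{lem:ext} to the set $Z_{c_0}-c_0$. The support of $\nabla\chi$ has area at most $C\ell^2$, and its distance to this set is at least $\ell/3$. Therefore
\begin{equation}\label{eq:count}
\int\frac{|\nabla\chi|}{|h|}\le C\ell^2\,\ell^{-1}\,\ell^{-n-1}=C\ell^{-n}.
\end{equation}

In case (i), let $U_s(\lambda,z)=e^{i\lambda\omega(s)\cdot z}$ and $u_s=E_\chi U_s$, where $s\in\R/2\pi\mathbb Z$. By \eqref{eq:ext}, \eqref{eq:count} and linearity, $s\mapsto u_s$ is a $C^2$ map into $X_{2R}$ of norm at most $CD$, where $D=\ell^{-n}$.

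In case (ii), we have $c_0=0$ and $J_0=J$. Let $U_s(\lambda,z)=i\sin(\lambda\omega(s)\cdot z)$, and split it into the waves $U_s^\pm(\lambda,z)=\frac12(U_s(\lambda,z)\mp iU_s(\lambda,iz))$. For all $\lambda$ and $s$, the waves $U_s^+$ and $\overline{U_s^-}$ vanish at $z=0$ together with their $\bar\partial$-derivatives. These four functions, and their derivatives of order at most two in each of $\lambda$ and $s$, are thus $O(\ell)$ on $\supp\chi\subset B_{(A+1)\ell}$. Hence
\[
u_s=E_\chi U_s^++\overline{E_\chi\overline{U_s^-}}
\]
satisfies the same bound with $D=\ell^{1-n}$. In both cases, $u_s=\chi U_s$ on $I\times(Z_{c_0}-c_0)$.

\emph{Step 4: the measure.} Apply Step 2 with data $u_s$ at $c_0$ and zero at the other classes. We obtain $C^2$ maps $s\mapsto b_c(\cdot,\cdot;s)\in Y$ of norm at most $CD$. Write $\zeta=\lambda\omega(s)$, and substitute $t=s+\tau$ in the integrals in \eqref{eq:interp}. For $z\in Z$, this gives
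\[
\sum_c\int_0^{2\pi}b_c(\lambda,s+\tau;s)\exp\big(i\zeta\cdot(e^{-i\tau}(z-c))\big)\dd\tau=\one_{J_0}(z)\,U_s(\lambda,z-c_0).
\]
Let $\phi$ be smooth, equal to $1$ on $[\varepsilon,1]$, and supported in the interior of $I$. As a function of $\zeta\in\R^2$, the product $\phi(\lambda)b_c(\lambda,s+\tau;s)$ is supported in $B_2$ and has $C^2$ norm at most $CD$. By Plancherel's theorem and the Cauchy--Schwarz inequality, it equals $\int k_{c,\tau}(y)e^{i\zeta\cdot y}\dd y$ with $\|k_{c,\tau}\|_{L^1}\le CD$.

Give the rigid motion $z\mapsto c_0+y+e^{-i\tau}(z-c)$ the weight $k_{c,\tau}(y)\dd y\dd\tau$, and sum over $c$. The resulting measure satisfies the required identity with $J_0$ in place of $J$. Summing over the classes that meet $J$ completes the proof.
\end{proof}

\subsection{Isolating the spherical means on a cluster}

For the rest of this section, $n\ge3$, the set $Z\subset\R^d$ has at most $n+1$ points, and constants depend only on $n$ and $d$. We choose orthonormal coordinates in which
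\begin{equation}\label{eq:coord}
|x_k-x_k'|\ge\gamma|x-x'|\qquad(x,x'\in Z,\ 1\le k\le d),
\end{equation}
with $\gamma=\gamma(n,d)\in(0,1)$. For small $\gamma$, a uniformly random orthonormal basis has this property with positive probability, by a union bound. We call $(J,a,\ell)$ a \emph{cluster} if
\[
a\in J\subset Z,\qquad |x-a|\le n\ell\ \text{ for }x\in J,\qquad\dist(J,Z\setminus J)\ge\ell>0.
\]
A bounded continuous function \emph{has frequency $\lambda$} if its Fourier transform is supported in $\{\lambda/2\le|\xi|\le2\lambda\}$.

\begin{lemma}\label{lem:band}
Let $(J,0,\ell)$ be a cluster, and let $G$ be a real function of frequency $\lambda$. There is a smooth real function $f$ with $Mf(m,r)=\one_J(m)MG(m,r)$ on $Z\times\R$ and
\[
\|D^2f\|\le C\lambda^2\Big(1+\frac1{\lambda\ell}\Big)^n\|G\|_\infty.
\]
If $G$ is odd in one coordinate and even in the others, the exponent $n$ can be replaced by $n-1$.
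\end{lemma}

\begin{proof}
By scaling, assume $\lambda=1/4$, and put $\varepsilon=1/(16\sqrt d)$. Use a smooth partition of unity in $\xi$, even in each variable, to write $G=\sum_{j=1}^dG_j$. Here $\widehat{G_j}$ has compact support in $\{|\xi_j|>\varepsilon,\ |\xi|<1\}$, all derivatives of $G_j$ are bounded, and $\|D^2G_j\|\le C\|G\|_\infty$. Each $G_j$ has the same parities as $G$. It suffices to treat one $G_j$.

Choose a coordinate plane that contains the $j$th axis and, in the second assertion, the axis of the odd coordinate. Write $x=(z,x')$ and $\xi=(\zeta,\xi')$, with $z$ and $\zeta$ in this plane. By \eqref{eq:coord}, the projection to the plane is injective on $Z$, and the images of $J$ and $Z\setminus J$ are at least $\gamma\ell$ apart. Take $\alpha$ from Lemma~\ref{lem:motions}(i), with separation $\min(1,\gamma\ell)$. Let each motion act on $\R^d$ by fixing $x'$, and put
\[
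f=\int G_j\circ\iota\dd\alpha(\iota).
\]
This function satisfies the Hessian bound.

Fix $m\in Z$ and $r\in\R$, and let $F=MG_j(\cdot,r)$. Spherical means commute with rigid motions, so
\[
Mf(m,r)-\one_J(m)MG_j(m,r)=\int F\dd\nu,\qquad\nu=\int\delta_{\iota(m)}\dd\alpha(\iota)-\one_J(m)\delta_m.
\]
The Fourier transform of the finite measure $\nu$ vanishes on the open set $\{\varepsilon<|\zeta|<1\}$, while $\widehat F$ has compact support in that set. We can thus write $F=F*\psi$, where $\widehat\psi$ is smooth and compactly supported in the same set. Then $\int\psi(x-y)\dd\nu(x)=0$ for all $y$, and Fubini's theorem gives $\int F\dd\nu=0$. Taking the real part of $f$ proves the first assertion.

For the second assertion, we may assume $\gamma\ell\le1$, since otherwise the two bounds are comparable. Use Lemma~\ref{lem:motions}(ii) with $A=n/\gamma$. For $m=(z,x')$, the same argument gives $Mf(m,r)=\frac12\one_J(m)(F(z,x')-F(-z,x'))$. This equals $\one_J(m)F(m)$, because $F$ has the same parities as $G$.
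\end{proof}

Radial functions prescribe the value of $Mf$ at one center. We also need functions that prescribe its gradient in $m$. For a smooth radial function $g$, which we identify with its profile, define
\[
L_kg(y)=y_k\,v(|y|),\qquad v(r)=d\int_0^1t^{d-1}g(tr)\dd t,\qquad 1\le k\le d.
\]
This function is smooth, odd in $y_k$, and even in the other coordinates.

\begin{lemma}\label{lem:dipole}
Let $e_k$ be the $k$th coordinate vector.
\begin{enumerate}
\item[(i)] $ML_kg(0,r)=0$ and $\nabla_mML_kg(0,r)=g(|r|)e_k$.
\item[(ii)] $|\nabla L_kg(y)|\le C\sup_{|x|\le|y|}|g(x)|$ and $\|D^2L_kg\|\le C\|\nabla g\|_\infty$.
\item[(iii)] If $g$ has frequency $\lambda$, then so does $L_kg$, and $\|L_kg\|_\infty\le C\lambda^{-1}\|g\|_\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
With $r=|y|$, we have $v+rv'/d=g$ and $\nabla L_kg=ve_k+rv'\,y_ky/r^2$. Oddness and averaging over the sphere give (i). Since $|v(r)|\le\sup_{[0,r]}|g|$, these identities also give the first bound in (ii). The Hessian is bounded by $C(|v'|+r|v''|)$, where $|v'|\le\|g'\|_\infty$ and $rv''=d\,g'-(d+1)v'$. This proves the second bound.

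For (iii), let $H=\Delta^{-1}g$ be defined by the multiplier $-|\xi|^{-2}$ on the support of $\widehat g$. Then $H$ is smooth and radial, it has frequency $\lambda$, and $\|\nabla H\|_\infty\le C\lambda^{-1}\|g\|_\infty$. Integrating $\Delta H=g$ in the radial variable gives $H'(r)=rv(r)/d$. Hence $L_kg=d\,\partial_kH$.
\end{proof}

\begin{lemma}\label{lem:cluster}
Let $(J,0,\ell)$ be a cluster. Let $G=g_0+\sum_{k=1}^dL_kg_k$, where the $g_k$ are smooth real radial functions with
\[
\|g_0\|_\infty\le\ell^2,\quad\|D^2g_0\|\le1,\qquad\|g_k\|_\infty\le\ell,\quad\|\nabla g_k\|_\infty\le1\quad(k\ge1).
\]
For every $\theta\in(0,1]$ there is a smooth real $f$ with $\|D^2f\|\le C\theta^{2-n}$ and
\[
|Mf(m,r)-\one_J(m)MG(m,r)|\le C\theta^2r^2\qquad\text{on }Z\times\R.
\]
\end{lemma}

\begin{proof}
Replacing $G$ by $\ell^{-2}G(\ell\,\cdot)$ and $Z$ by $Z/\ell$, we may assume $\ell=1$. We may also assume $\theta=2^{-q}$ for an integer $q\ge1$. Note that $q\le\theta^{2-n}$, because $n\ge3$.

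Let $\varphi$ be smooth and radial, equal to $1$ for $|\xi|\le1$ and to $0$ for $|\xi|\ge2$. Let $P_\lambda$ be the Fourier multiplier with symbol $\varphi(\xi/\lambda)$. Fix a real radial Schwartz function $\psi$ of frequency $1$ with $\psi(0)=1$. For $0\le k\le d$ and the $3q+1$ powers of two $\lambda\in[\theta,\theta^{-2}]$, put
\[
g_k^\lambda=(P_\lambda-P_{\lambda/2})g_k\quad(\lambda>\theta),\qquad g_k^\theta(y)=P_\theta g_k(0)\,\psi(\theta y),\qquad G^\lambda=g_0^\lambda+\sum_{k\ge1}L_kg_k^\lambda.
\]
Each $g_k^\lambda$ is radial and has frequency $\lambda$. The kernel of $P_\lambda-P_{\lambda/2}$ is even and has integral zero. Taylor's formula and Lemma~\ref{lem:dipole}(iii) therefore give
\begin{equation}\label{eq:LP}
\|g_0^\lambda\|_\infty\le C\min(1,\lambda^{-2}),\qquad\|L_kg_k^\lambda\|_\infty\le C\min(\lambda^{-1},\lambda^{-2}).
\end{equation}
Apply the first assertion of Lemma~\ref{lem:band} to $g_0^\lambda$, and the second to $L_kg_k^\lambda$. In both cases the Hessian bound is $C\max(1,\lambda^{2-n})$. Summing over $k$ and $\lambda$, we get a function $f_1$ with
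\[
Mf_1=\one_J\,M\sum_\lambda G^\lambda\quad\text{on }Z\times\R,\qquad\|D^2f_1\|\le C(\theta^{2-n}+q)\le C\theta^{2-n}.
\]

It remains to treat $\widetilde G=G-\sum_\lambda G^\lambda=\tilde g_0+\sum_{k\ge1}L_k\tilde g_k$, where
\[
\tilde g_k=(g_k-P_{\theta^{-2}}g_k)+(P_\theta g_k-g_k^\theta).
\]
The first bracket is bounded by $C\theta^2$. The second is radial, vanishes at $0$, and has Hessian bounded by $C\theta^2$. Together with Lemma~\ref{lem:dipole}(ii), this shows that
\begin{equation}\label{eq:rem}
|\tilde g_0(y)|+\sum_{k\ge1}|\nabla L_k\tilde g_k(y)|\le C\theta^2(1+|y|)^2.
\end{equation}
In particular, $|\widetilde G(y)|\le C\theta^2$ for $|y|\le n+2$. We have $ML_k\tilde g_k(0,r)=0$ and $|m|\le n$ on $J$. Integrating $\nabla_mML_k\tilde g_k$ from $0$ to $m$, we also obtain from \eqref{eq:rem} that
\begin{equation}\label{eq:rem2}
|M\widetilde G(m,r)|\le C\theta^2(1+|r|)^2\qquad(m\in J).
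\end{equation}
Lemma~\ref{lem:dipole}(ii) gives $\|D^2G\|\le C$. Bernstein's inequality and \eqref{eq:LP} give $\|D^2G^\lambda\|\le C$. Hence $\|D^2\widetilde G\|\le Cq$, and consequently $|\nabla\widetilde G(y)|\le Cq$ for $|y|\le n+1$.

Choose a smooth $\chi$, with $C^2$ norm at most $C$, that equals $1$ within distance $1/3$ of $J$ and vanishes at distance $2/3$ or more. Put $f_2=\chi\widetilde G$. Then $\|D^2f_2\|\le Cq$ and $\|f_2\|_\infty\le C\theta^2$. For $m\in Z$ and $|r|\le1/3$, we have $Mf_2=\one_JM\widetilde G$ exactly. For $|r|>1/3$, both sides are bounded by $C\theta^2r^2$, using \eqref{eq:rem2}. Thus $f=f_1+f_2$ has the required properties.
\end{proof}

\subsection{Assembling the clusters}

We correct the spherical means successively along the single-linkage tree of $Z$, in the manner of a Whitney extension. A tree of clusters is also used for finite mixtures in \cite{HK}.

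\begin{proof}[Proof of Proposition~\ref{prop:means}]
Start from the partition of $Z$ into singletons, each point being the leader of its block. While there is more than one block, choose two blocks $J,J'$ at the smallest distance $\ell$, with leaders $a,a'$. Record $J_a=J$, $\ell_a=\ell$ and $p(a)=a'$, and merge the two blocks with leader $a'$.

The successive values of $\ell$ do not decrease. Hence any two points of $J\cup J'$ are joined by at most $n$ steps of length at most $\ell$. It follows that $(J_a,a,\ell_a)$ is a cluster and that $|a-p(a)|\le n\ell_a$. The parent map $p$ makes $Z$ a tree rooted at the last leader $a_0$, and $J_a$ consists of $a$ and its descendants.

Let $\Psi(m,r)$ be smooth and even in $r$, and let $a\in Z$. The functions
\begin{equation}\label{eq:jets}
g_0(y)=\Psi(a,|y|),\qquad g_k(y)=\partial_{m_k}\Psi(a,|y|)\quad(1\le k\le d)
\end{equation}
are radial, and they are smooth because $\Psi$ is even. Since $\partial_r\Psi(a,0)=0$, both $\|D^2g_0\|$ and $\|\nabla g_k\|_\infty$ are at most $\|D^2\Psi\|$. Define
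\[
\mathcal G_a\Psi(x)=g_0(x-a)+\sum_{k=1}^dL_kg_k(x-a).
\]
By Lemma~\ref{lem:dipole}, $\|D^2\mathcal G_a\Psi\|\le C\|D^2\Psi\|$. By the same lemma and $\nabla_mMg_0(0,r)=0$, the difference $\Psi-M\mathcal G_a\Psi$ vanishes on $\{a\}\times\R$ together with its gradient in $m$.

Put $F_{a_0}=\mathcal G_{a_0}\Phi$. Moving away from the root, define
\[
\Psi_a=\Phi-MF_{p(a)},\qquad G_a=\mathcal G_a\Psi_a,\qquad F_a=F_{p(a)}+G_a.
\]
The tree has depth at most $n$, so all these functions have Hessians bounded by $C$. For every $a\in Z$, the difference $\Phi-MF_a$ and its gradient in $m$ vanish on $\{a\}\times\R$. Applying this at $p(a)$ and using Taylor's formula, we find that
\[
|\Psi_a(a,r)|\le C\ell_a^2,\qquad|\nabla_m\Psi_a(a,r)|\le C\ell_a\qquad(r\in\R).
\]
After a translation and division by a constant, $G_a$ therefore satisfies the assumptions of Lemma~\ref{lem:cluster}. We obtain $f_a$ with $\|D^2f_a\|\le C\theta^{2-n}$ and $|Mf_a-\one_{J_a}MG_a|\le C\theta^2r^2$ on $Z\times\R$.

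Let $f=F_{a_0}+\sum_{a\ne a_0}f_a$, so that $\|D^2f\|\le C\theta^{2-n}$. For $m\in Z$, summing along the path from the root to $m$ gives $F_{a_0}+\sum_{a\ne a_0}\one_{J_a}(m)G_a=F_m$. Hence $Mf(m,r)$ differs by at most $C\theta^2r^2$ from $MF_m(m,r)=\Phi(m,r)$.
\end{proof}

\section{Some examples of radial mixtures}\label{sec:examples}

\subsection{Mixtures based on two different generators}\label{sec:ex1}

This example shows why the minimization over decompositions is needed. Let $\nu'=\mathcal N(0,I_d)$, $\nu''=\mathcal N(0,4I_d)$ and $\nu=\frac12(\nu'+\nu'')$. The law $\nu$ is radially contoured, with a continuous generator $\rho_*$.

Finite mixtures with generator $\rho_*$ are identifiable. Indeed, in a nontrivial linear relation between distinct components, a component with the smallest scale $c$ would contribute a Gaussian $\mathcal N(m,c^2I_d)$ that occurs in no other term. This contradicts the linear independence of distinct Gaussians.

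Regard $\mu_0=\nu$ as one component with generator $\rho_*$. Regard
\[
\mu_1=\tfrac12\mathcal N(te_1,I_d)+\tfrac12\mathcal N(-te_1,4I_d),\qquad t\ge0,
\]
as a mixture with the Gaussian generator. Both decompositions are admissible in \cite{CWZ}. By \eqref{eq:radial},
\[
W_2(\mu_0,\mu_1)\le\RW(\mu_0,\mu_1)=t,\qquad RW_2^2=t^2+\tfrac12W_2(\nu,\nu')^2+\tfrac12W_2(\nu,\nu'')^2.
\]
Thus $RW_2$ stays away from zero as $W_2\to0$, although the centers of $\mu_1$ are distinct for $t>0$. At $t=0$, it is positive between two decompositions of the same measure. The metric statement of \cite{CWZ} must therefore be read for a fixed generator, or for mixtures together with their decompositions. Theorem~\ref{thm:metric} needs no such convention.

\subsection{Mixtures that attain the exponent}\label{sec:ex2}

The following construction is the usual moment matching argument; compare \cite{HK,WY}.

\begin{proposition}
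Let $d\ge2$, $|K_0-K_1|\le1$ and $n=K_0+K_1-1\ge2$. For $0<t\le1/n$, there are mixtures $\mu_j\in\mathcal R_{d,K_j}$ of Gaussians with covariance $I_d$ such that
\[
S^2=2d,\qquad V^2\le2d+2,\qquad\RW(\mu_0,\mu_1)\ge t,\qquad W_2(\mu_0,\mu_1)\le C(n)\,t^n.
\]
Hence the exponent $1/n$ of $W$ in \eqref{eq:main} cannot be increased, even with a constant that depends on upper bounds for $S$ and $V$.
\end{proposition}

\begin{proof}
We may assume $K_0\ge K_1$. For $j=0,1$, let
\[
\mu_j=2^{1-n}\sum_{\substack{0\le k\le n\\k\equiv j\ (\mathrm{mod}\ 2)}}\binom nk\,\mathcal N(kte_1,I_d).
\]
All centers lie in $[0,1]e_1$, which gives the statements on $S$ and $V$. The centers of $\mu_0$ are at distance at least $t$ from those of $\mu_1$, so $\RW\ge t$ by \eqref{eq:iso}.

The last $d-1$ coordinates can be coupled identically. Let $F_0,F_1$ be the distribution functions of the first coordinates, and let $\phi$ be the standard normal density. Up to a constant factor, $F_0-F_1$ is an $n$th finite difference, with step $t$, of the normal distribution function. Hence
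\[
|F_0(x)-F_1(x)|\le t^n\sup_{0\le y\le1}|\phi^{(n-1)}(x-y)|\le C(n)\,t^n(1+|x|)^{n-1}e^{|x|}\phi(x).
\]
Both densities $F_j'$ are at least $e^{-|x|-1/2}\phi(x)$. Their linear interpolation solves the continuity equation with flux $F_0-F_1$. The Benamou--Brenier formula \cite{Villani} therefore gives
\[
W_2(\mu_0,\mu_1)^2\le\int_\R\frac{(F_0-F_1)^2}{\min(F_0',F_1')}\dd x\le C(n)\,t^{2n}.\qedhere
\]
\end{proof}

\section{Conclusions and remarks}\label{sec:end}

Minimizing the relaxed Wasserstein cost over decompositions gives a geodesic distance on all finite radial mixtures in dimension $d\ge2$. On mixtures with at most $K$ components and bounded variance, this distance is locally H\"older equivalent to $W_2$, uniformly over all generators. The optimal exponent is $1/(2K-1)$. The assumption $d\ge2$ cannot be dropped from our construction: on the line, $\frac12(\delta_{-1}+\delta_1)$ is both one sphere and two points, so its lift is not unique.

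Several questions remain open. Our constant is not explicit, and we do not know whether it can be made independent of $d$. We have proved sharpness when $|K_0-K_1|\le1$, and a better exponent may hold for very unequal numbers of components. Finally, rigid motions do not commute with averages over ellipsoids, so a uniform comparison for elliptical mixtures would require a different argument.

\end{document}
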